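\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{optimizationproblem}[theorem]{Optimization Problem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\clamp}{clamp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\de}{\mathrm{\,d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{A sharp lower bound for the exact regions between Chatterjee's and Blest-type rank correlations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

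\begin{document}
\maketitle

\begin{abstract}
Blest's rank correlation~$\nu$ exceeds Chatterjee's rank correlation~$\xi$ by at most $44/105$, and Spearman's rho exceeds it by at most $2/5$.
Blest's and Spearman's coefficients differ only in the weight that they put on the ranks of the first variable.
We determine how far their exact regions with $\xi$ can be reduced by any other non-negative weight on these ranks.
The curved boundary of the intersection of all resulting regions is traced by a copula family built from the principal eigenfunctions of the triangular kernel.
Exactly one weight minimizes the maximal excess over $\xi$, and the minimum lies between $0.3989$ and $0.3997$, so Spearman's rho is nearly, but not exactly, optimal.
We also ask whether a region determines its weight.
It does so for Spearman's rho and within the class of non-increasing weights.
However, we construct continuum many weights, arbitrarily close to Blest's, that have exactly the same region as~$\nu$.
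\end{abstract}

\section{Introduction}
\label{sec:intro}

Different dependence measures summarize different features of a joint distribution, and the value of one of them only partly constrains the value of another.
All such constraints are recorded by the \emph{exact region}
\[
\RR_{\delta_1,\delta_2}:=\{(\delta_1(C),\delta_2(C)):C\in\CC\}
\]
of two measures $\delta_1,\delta_2$ on the set $\CC$ of bivariate copulas.
The smaller the region, the more one measure says about the other.
The best known example is the region of Kendall's tau and Spearman's rho \cite{schreyer}.

Much recent work concerns \emph{Chatterjee's rank correlation} \cite{chatterjee,dette},
\begin{equation}\label{eq:xi}
\xi(C):=6\int_0^1\!\!\int_0^1\bigl(\partial_1C(t,v)\bigr)^2\de t\de v-2 .
\end{equation}
For $(U,V)\sim C$, it ranges from $0$, when $U$ and $V$ are independent, to $1$, when $V$ is a function of $U$.
Ansari and Rockel \cite{ansari} found its exact region with Spearman's rho $\rho$.
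Rockel \cite{rockelblest} found its exact region with \emph{Blest's rank correlation} $\nu$ \cite{blest,genest}, which gives more weight to the leading ranks of the first variable.
These regions contain the sharp inequalities
\begin{equation}\label{eq:known}
\rho-\xi\le\frac25,\qquad \nu-\xi\le\frac{44}{105}\approx0.419 .
\end{equation}
The regions of $\xi$ with Blomqvist's beta \cite{orenday} and with the symmetrized Blest coefficient \cite{rockelsym} have since been determined, as have the region of $\rho$ and $\nu$ \cite{rockelweight} and regions for a directional part of $\xi$ \cite{siburg}.
Each of these results concerns a fixed pair of coefficients.

We ask how far the $(\xi,\nu)$-region can be improved by changing Blest's weight.
A \emph{weight} is a non-negative Borel measure $w$ on $(0,1)$ with $\int u(1-u)\,w(\mathrm du)=\frac16$.
We write $\WW$ for the set of weights and identify an absolutely continuous weight with its density.
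The \emph{Blest-type rank correlation} with weight $w$ is
\begin{equation}\label{eq:nuw}
\nu_w(C):=12\int_{(0,1)}\int_0^1\bigl(C(u,v)-uv\bigr)\de v\;w(\mathrm du).
\end{equation}
It equals $1$, $0$ and $-1$ at the comonotonicity, independence and countermonotonicity copulas $M$, $\Pi$ and $W$.
The weight $w\equiv1$ gives $\rho$, and $w(u)=2(1-u)$ gives $\nu$.
The class also contains the Gini correlation of \cite{schechtman} for every fixed continuous, integrable law of the first variable, see \eqref{eq:cov}.
Put
\[
\RR_w:=\RR_{\xi,\nu_w},\qquad \Delta(w):=\max_{C\in\CC}\bigl(\nu_w(C)-\xi(C)\bigr).
\]

The answer involves the triangular kernel $k(x):=(1-|x|)_+$.
For $L>0$, let $\lambda(L)$ be the largest eigenvalue in
\begin{equation}\label{eq:eigen}
\int_0^Lk(x-y)f(y)\de y=\lambda f(x),\qquad 0\le x\le L .
\end{equation}
By Lemma~\ref{lem:eigen}, its eigenfunction can be normalized to a positive probability density $f_L$ on $[0,L]$.
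Let $Q_L$ be the quantile function of $f_L$, let $w_L$ be the weight proportional to $1/f_L(Q_L(u))$, and set
\begin{equation}\label{eq:Xi}
\Xi_*(L):=1-\tfrac32L\bigl(1-\lambda(L)\bigr)-\int_0^L(1-x)_+^3f_L(x)\de x .
\end{equation}

\begin{theorem}[Sharp lower bound over all weights]\label{thm:main}
With $\lambda(0)=\Xi_*(0)=0$ and $\lambda(\infty)=\Xi_*(\infty)=1$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item The common part of all regions is
\begin{equation}\label{eq:core}
\bigcap_{w\in\WW}\RR_w=\bigl\{(x,y):\ |y|=\lambda(L),\ \Xi_*(L)\le x\le1,\ L\in[0,\infty]\bigr\}.
\end{equation}
For $0<L<\infty$, the point $(\Xi_*(L),\lambda(L))$ lies on the boundary of $\RR_w$ if and only if $w=w_L$.
No single region $\RR_w$ equals the intersection.
\item The smallest possible maximal gap is
\[
\Delta_*:=\min_{w\in\WW}\Delta(w)=\max_{L>0}\bigl(\lambda(L)-\Xi_*(L)\bigr),
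\qquad 0.3989<\Delta_*<0.3997 .
\]
The only minimizer is $w_{L_*}$, where $L_*$ is the unique $L>0$ with $\iint|x-y|f_L(x)f_L(y)\de x\de y=\frac13$.
\end{enumerate}
\end{theorem}

Thus reweighting improves both constants in \eqref{eq:known}, but it gains less than $0.0011$ over Spearman's rho.
The lower bound comes from a family of copulas on which all the coefficients $\nu_w$ agree.
The boundary in \eqref{eq:core} has a trigonometric form for $L\le1$, see Theorem~\ref{thm:closed}.
We do not have a closed form for $L_*$.

Our second result shows that the region found in \cite{rockelblest} does not identify Blest's coefficient.
The mirrored weight $2u$ trivially has the same region, but there are many more such weights, and this has no counterpart for Spearman's rho.

\begin{theorem}[Weights with the same region]\label{thm:twins}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $w\in\WW$ satisfies $\RR_w\subseteq\RR_{\xi,\rho}$, then $\nu_w=\rho$.
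\item If $w,\tilde w\in\WW$ have non-increasing densities and $\RR_w=\RR_{\tilde w}$, then $w=\tilde w$.
\item For every $\varepsilon>0$, there are continuum many distinct coefficients $\nu_w$ with $\RR_w=\RR_{\xi,\nu}$ whose weights are continuous functions satisfying
\[
1-\varepsilon\le\frac{w(u)}{2(1-u)}\le1+\varepsilon,\qquad 0<u<1 .
\]
\end{enumerate}
\end{theorem}

The reason is that $\RR_w$ encodes exactly the modulus of a characteristic function, so that recovering $w$ is a phase retrieval problem.
For (ii), we use the zero-free half-plane of transforms of monotone functions, which goes back to P\'olya \cite{polya}.
For (iii), we use the zero flipping of Akutowicz \cite{akutowicz} and Walther \cite{walther}, and the work lies in keeping the flipped densities positive.

Both theorems concern weights on the ranks of the first variable only, as in Blest's definition.
Coefficients that weight the two ranks jointly can behave differently.
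For example, the maximal gap for Spearman's footrule is $1/4$, see \cite{rockelfoot}.

Section~\ref{sec:family} constructs the copulas behind the lower bound and evaluates $\xi$ and $\nu_w$ on them.
Section~\ref{sec:opt} solves the optimization problem over weights and gives the best constants near independence and near perfect dependence.
Section~\ref{sec:proofs} contains the proofs.

\section{A copula family for the boundary of the common region}
\label{sec:family}

Throughout, $U$ and $Z$ are independent and uniform on $(0,1)$, and a prime on a random variable denotes an independent copy.
A \emph{score} of $w\in\WW$ is a right-continuous, non-decreasing function $G_w$ on $(0,1)$ with Stieltjes measure $w$.
It is unique up to an additive constant.
Let $D_w:=|G_w(U)-G_w(U')|$.
Then $\E D_w=2\int u(1-u)\,w(\mathrm du)=\frac13$, so $G_w$ is integrable, and Hoeffding's covariance identity gives
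\begin{equation}\label{eq:cov}
\nu_w(C)=12\Cov\bigl(G_w(U),V\bigr),\qquad (U,V)\sim C .
\end{equation}

Let $G$ be any non-decreasing integrable function on $(0,1)$.
Put $X:=G(U)$, and let $F$ and $q$ be the distribution function and the quantile function of $X+Z$.
As $F$ is continuous, the distribution function $C^G$ of $(U,F(X+Z))$ is a copula.
With $\clamp(y):=\min\{\max\{y,0\},1\}$, we have
\begin{equation}\label{eq:hG}
\partial_1C^G(t,v)=\clamp\bigl(q(v)-G(t)\bigr)\quad\text{a.e.}
\end{equation}
The choices $G(t)=bt$ and $G(t)=-b(1-t)^2$ give the extremal copulas of \cite{ansari} and \cite{rockelblest}.
Viewing them as additive models with uniform noise shows that the relevant quantities depend only on the law of $|X-X'|$.
Define
\[
T(x):=\int_0^xk(y)\de y,\qquad
\phi(x):=6\int_0^xT(y)\de y=3|x|-1+(1-|x|)_+^3 .
\]
The function $T$ is odd, and $2T(x)=1-(1-x)_+^2$ for $x\ge0$.

\begin{lemma}[Uniform noise]\label{lem:noise}
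Let $G$ be non-decreasing and integrable, and let $D:=|G(U)-G(U')|$.
\begin{enumerate}[label=(\roman*)]
\item For $(U,V)\sim C^G$,
\[
12\Cov(G(U),V)=6\,\E[DT(D)],\qquad
\xi(C^G)=\E\int_0^D6xk(x)\de x=6\,\E[DT(D)]-\E\phi(D).
\]
\item For every copula $C$ and $(U,V)\sim C$, one has $12\Cov(G(U),V)-\xi(C)\le\E\phi(D)$, with equality if and only if $C=C^G$.
\end{enumerate}
\end{lemma}

We will choose $G$ so that $\E[V\mid U]$ is linear in $U$.
This requirement leads to \eqref{eq:eigen}, an equation that also appears in signal detection, see \cite{kailath}.

\begin{lemma}[The principal eigenfunction]\label{lem:eigen}
For $L>0$, the eigenvalue $\lambda(L)$ is simple.
Its eigenfunction $f_L$ with integral one is continuous, strictly positive on $[0,L]$ and symmetric about $L/2$.
The map $\lambda$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$, and
\[
b_L:=3\int_0^L\!\!\int_0^L|x-y|f_L(x)f_L(y)\de x\de y
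\]
is continuous in $L$.
\end{lemma}

Note that $Q_L/b_L$ is a score of $w_L$.
We define the copula family
\[
A_L:=C^{Q_L},\qquad L>0 .
\]

\begin{theorem}[$\xi$ and $\nu_w$ for $A_L$]\label{thm:closed}
Let $L>0$ and $(U,V)\sim A_L$.
Then $\E[V\mid U]=\frac12+\lambda(L)(U-\frac12)$, and
\[
\xi(A_L)=\Xi_*(L),\qquad \nu_w(A_L)=\lambda(L)\quad\text{for every }w\in\WW .
\]
If $L\le1$ and $\theta\in(0,\pi/2)$ solves $\theta\tan\theta=L/(2-L)$, then
\begin{equation}\label{eq:trig}
\lambda(L)=\frac{L^2}{2\theta^2},\qquad
\Xi_*(L)=3\lambda(L)-2+2\Bigl(1-\frac L2\Bigr)^3,\qquad
w_L(u)\propto\frac1{\sqrt{1-(2u-1)^2\sin^2\theta}} .
\end{equation}
\end{theorem}

\section{Optimizing over the weight}
\label{sec:opt}

We first describe the region of a fixed weight.
For $y\in[0,1]$, let
\[
m_w(y):=\sup_{b\ge0}\bigl(by-\E\phi(bD_w)\bigr).
\]

\begin{lemma}[The region of a fixed weight]\label{lem:region}
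For $w\in\WW$ and $b\ge0$,
\begin{equation}\label{eq:support}
\max_{C\in\CC}\bigl(b\nu_w(C)-\xi(C)\bigr)=\E\phi(bD_w)=b-1+\E(1-bD_w)_+^3,
\end{equation}
and $C^{bG_w}$ is the only maximizer.
Moreover,
\[
\RR_w=\{(x,y):|y|\le1,\ m_w(|y|)\le x\le1\}.
\]
For each $y\in(0,1)$, there is a $b>0$ such that $C^{bG_w}$ is the only copula attaining $(m_w(y),y)$.
\end{lemma}

For Blest's weight, $D_w\le1$, $\E D_w^2=\frac8{45}$ and $\E D_w^3=\frac4{35}$.
Hence \eqref{eq:support} gives $\Delta(w)=\frac8{15}-\frac4{35}=\frac{44}{105}$, in agreement with \eqref{eq:known}.

By the lemma, $m_w(y)$ is the best lower bound on $\xi$ that follows from $\nu_w=y$.
The most informative weight at this level therefore solves the following problem.

\begin{optimizationproblem}[Best weight at a fixed level]\label{opt:main}
Given $y\in(0,1)$, maximize
\[
m_w(y)=\min\{\xi(C):C\in\CC,\ \nu_w(C)=y\}
\]
over $w\in\WW$.
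\end{optimizationproblem}

If $\lambda(L)=y$, then $A_L$ is feasible in the inner problem for every weight, and it is optimal there for $w_L$.
The pair $(w_L,A_L)$ thus acts as a saddle point.

\begin{theorem}[Solution to Optimization Problem~\ref{opt:main}]\label{thm:opt}
For $L>0$ and $w\in\WW$, one has $m_w(\lambda(L))\le\Xi_*(L)$, with equality if and only if $w=w_L$.
\end{theorem}

At the two ends of the region, the optimal weights and constants are elementary.
Let $c_0(w)$ and $c_1(w)$ be the smallest constants such that
\[
\nu_w^2\le c_0(w)\,\xi,\qquad (1-\xi)^2\le c_1(w)\,(1-|\nu_w|)
\]
hold on $\CC$, with the value $\infty$ if no finite constant exists.
The values $c_0=2$ for $\rho$ and $c_0=\frac{32}{15}$ for $\nu$ appear in \cite{rockelsym}.

\begin{theorem}[Best constants at the endpoints]\label{thm:ends}
Let $w\in\WW$.
\begin{enumerate}[label=(\roman*)]
\item $c_0(w)=12\,\E D_w^2\ge2$, and the value $2$ is attained exactly for $w\equiv1$.
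\item $c_1(w)\ge3\pi^2/16$, with equality exactly for the arcsine weight $w(u)=\frac4{3\pi}(u(1-u))^{-1/2}$.
If $w$ is a positive continuous function on $(0,1)$, then $c_1(w)=2\int_0^1w(u)^{-1}\de u$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:constants} compares three weights with the optimal values.

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\toprule
Weight & $\Delta$ & $c_0$ & $c_1$\\
\midrule
$2(1-u)$ (Blest) & $44/105$ & $32/15$ & $\infty$\\
$1$ (Spearman) & $2/5$ & $2$ & $2$\\
$\frac9{10}+\frac12(2u-1)^2$ & $\approx0.3996$ & $\approx2.004$ & $\approx1.910$\\
\midrule
Minimum over $\WW$ & $\Delta_*\in(0.3989,0.3997)$ & $2$ & $3\pi^2/16\approx1.851$\\
\bottomrule
\end{tabular}
\caption{Sharp constants in three inequalities between $\xi$ and $\nu_w$. The last row minimizes each column separately.}
\label{tab:constants}
\end{table}

\section{Proofs}
\label{sec:proofs}

We treat Sections~\ref{sec:family} and~\ref{sec:opt} in order, and then deduce Theorems~\ref{thm:main} and~\ref{thm:twins}.

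\subsection{Proofs for the copula construction and Theorem~\ref{thm:closed}}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(i) Let $X=G(U)$ and $V=F(X+Z)$.
Since $Z'-Z$ has density $k$,
\begin{equation}\label{eq:regression}
\E[V\mid U=t]=P\bigl(X'+Z'\le G(t)+Z\bigr)=\tfrac12+\E\,T\bigl(G(t)-X'\bigr).
\end{equation}
As $T$ is odd, this yields
\begin{equation}\label{eq:sym}
\Cov(X,V)=\E[XT(X-X')]=\tfrac12\E[DT(D)].
\end{equation}
For $h=\partial_1C^G$ we have $\iint h=\frac12$, so $1-\xi(C^G)=6\iint h(1-h)$.
Under Lebesgue measure, $q$ has the law of $X'+Z'$.
Hence \eqref{eq:hG} gives
\[
1-\xi(C^G)=\E\,g(X'-X+Z'),\qquad g(x):=6x(1-x)\mathbf 1_{[0,1]}(x).
\]
The function $g$ is a probability density symmetric about $\frac12$.
Therefore $\E\,g(d+Z')=1-\int_0^{|d|}g$ for all $d\in\R$.
Since $g(x)=6xk(x)$ for $x\ge0$, the first formula for $\xi(C^G)$ follows, and integration by parts gives the second.

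(ii) As in \cite{ansari,rockelblest}, we use only the constraints $0\le h\le1$ and $\int_0^1h(t,v)\de t=v$ on $h=\partial_1C$.
We have $\Cov(G(U),V)=\iint G(t)(\frac12-h(t,v))\de t\de v$.
Also, $q$ is integrable, and $\iint q(v)h(t,v)\de t\de v=\int_0^1vq(v)\de v$ does not depend on $C$.
With $y(t,v):=q(v)-G(t)$, it follows that
\[
12\Cov(G(U),V)-\xi(C)=6\iint(2yh-h^2)+c,
\]
where $c$ does not depend on $C$.
For each $y\in\R$, the function $h\mapsto2yh-h^2$ has the unique maximizer $\clamp(y)$ on $[0,1]$.
By \eqref{eq:hG}, the left-hand side is thus maximal exactly for $C=C^G$.
By (i), the maximum is $\E\phi(D)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eigen}]
We use the standard Perron--Frobenius argument.
The operator in \eqref{eq:eigen} is compact and self-adjoint on $L^2(0,L)$.
Thus $\lambda(L)>0$ is the maximum of its Rayleigh quotient, and the maximizers are the corresponding eigenfunctions, which are continuous.
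If $f$ is a maximizer, so is $|f|$.
If $|f|$ vanished at $x$, then \eqref{eq:eigen} would force it to vanish on $(x-1,x+1)\cap[0,L]$, and by iteration everywhere.
Hence no maximizer has a zero.
This proves positivity and simplicity, and symmetry follows from simplicity.

Integrating \eqref{eq:eigen} gives $\lambda(L)<1$, since the probability density $k*f_L$ has positive mass outside $[0,L]$.
For $\tilde L>L$, the extension of $f_L$ by zero has Rayleigh quotient $\lambda(L)$ on $(0,\tilde L)$ and is not a maximizer.
Hence $\lambda(\tilde L)>\lambda(L)$.
Further, $\lambda(L)\le L$ because $k\le1$, and the constant test function gives $\lambda(L)\ge1-\frac1{3L}$ for $L\ge1$.

After rescaling, the operator acts on $L^2(0,1)$ with kernel $Lk(L(s-t))$ and is norm continuous in $L$.
Its simple largest eigenvalue and the associated spectral projection are therefore continuous in $L$.
So is the density $t\mapsto Lf_L(Lt)$ as an element of $L^2(0,1)$, and hence so is $b_L$.
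\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Write $\lambda=\lambda(L)$, $X=Q_L(U)$, $D=|X-X'|$ and $H(x):=P(X\le x)-\frac12$.
On $[0,L]$, the function $x\mapsto\E\,T(x-X')$ has derivative $\E\,k(x-X')=\lambda f_L(x)$, and it vanishes at $L/2$ by symmetry.
Thus
\begin{equation}\label{eq:TH}
\E\,T(x-X')=\lambda H(x),\qquad 0\le x\le L .
\end{equation}
Since $H(X)=U-\frac12$, equation \eqref{eq:regression} gives $\E[V\mid U]=\frac12+\lambda(U-\frac12)$.
By \eqref{eq:cov}, every weight satisfies
\[
\nu_w(A_L)=12\lambda\Cov(G_w(U),U)=\lambda\,\nu_w(M)=\lambda .
\]

\smallskip\noindent\emph{The value of $\xi$.}
By \eqref{eq:sym}, \eqref{eq:TH} and integration by parts,
\[
6\,\E[DT(D)]=12\lambda\int_0^LxH(x)f_L(x)\de x=\tfrac32\lambda L-6\lambda\int_0^LH^2 .
\]
Integrating \eqref{eq:TH} gives $\E\phi(x-X')=\E\phi(X)+6\lambda\int_0^xH$.
We average over $x$ with respect to $f_L$ and use $\int_0^LH=0$ to obtain
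\[
\E\phi(D)=\E\phi(X)+6\lambda\int_0^LH\bigl(\tfrac12-H\bigr)=\E\phi(X)-6\lambda\int_0^LH^2 .
\]
Lemma~\ref{lem:noise}(i) now yields $\xi(A_L)=\frac32\lambda L-\E\phi(X)$.
This equals $\Xi_*(L)$ because $\E X=L/2$.

\smallskip\noindent\emph{The case $L\le1$.}
Here \eqref{eq:eigen} reads $\lambda f_L(x)=1-\E|x-X|$.
Hence $\lambda f_L''=-2f_L$, $\lambda f_L(0)=1-L/2$ and $\lambda f_L'(0)=1$.
By symmetry and positivity, $f_L(x)\propto\cos(\theta(2x/L-1))$ with $0<\theta<\pi/2$ and $\lambda=L^2/(2\theta^2)$.
The two values at $0$ give $\theta\tan\theta=L/(2-L)$.
The formula for $w_L$ follows from $2H(x)=\sin(\theta(2x/L-1))/\sin\theta$.

Finally, \eqref{eq:TH} at $x=0$ gives $\E(1-X)^2=1-\lambda$.
Since $1-X$ is symmetric about $\mu:=1-L/2$, its third moment is $3\mu(1-\lambda)-2\mu^3$.
Inserting this into \eqref{eq:Xi} completes the proof of \eqref{eq:trig}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:opt} and~\ref{thm:ends}}

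\begin{proof}[Proof of Lemma~\ref{lem:region}]
Lemma~\ref{lem:noise}(ii) with $G=bG_w$ gives \eqref{eq:support} and the uniqueness of the maximizer.
Replacing $V$ by $1-V$ preserves $\xi$ and changes the sign of $\nu_w$.
Also, $W\le C\le M$ implies $|\nu_w(C)|\le1$.
Hence $\RR_w$ is contained in the stated set, and it remains to attain the points of that set with $y\ge0$.

By Lemma~\ref{lem:noise}(i) and $C^0=\Pi$,
\[
\nu_w(C^{bG_w})=1-3\,\E\bigl[D_w(1-bD_w)_+^2\bigr],\qquad b\ge0 .
\]
This is continuous in $b$, vanishes at $b=0$ and tends to $1$ as $b\to\infty$.
So each $y\in[0,1)$ equals $\nu_w(C^{bG_w})$ for some $b$.
For this $b$ we have $m_w(y)\le\xi(C^{bG_w})=by-\E\phi(bD_w)\le m_w(y)$.
Thus $C^{bG_w}$ attains $(m_w(y),y)$.
Any copula attaining this point is a maximizer in \eqref{eq:support} and hence equals $C^{bG_w}$.

For $y=1$, take copulas $C_n$ attaining $(m_w(y_n),y_n)$ with $y_n\uparrow1$.
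Along a subsequence, they converge uniformly to a copula $C$.
The inner integral in \eqref{eq:nuw} is bounded in modulus by $u(1-u)/2$, so $\nu_w(C)=1$ by dominated convergence.
The uniformly bounded derivatives $\partial_1C_n$ converge weakly in $L^2$ to $\partial_1C$.
Therefore $\xi(C)\le\liminf m_w(y_n)\le m_w(1)$, and $C$ attains $(m_w(1),1)$.

We fill the region with the shuffles used in \cite{ansari,rockelblest}.
For $r\in[0,1]$, let $V=U$ on $\{U\le r\}$ and $V=1+r-U$ otherwise.
Then $\xi=1$, and by \eqref{eq:cov} the value of $\nu_w$ moves continuously from $-1$ to $1$ with $r$.
Hence each point $(1,y)$ is attained.
Along mixtures of copulas attaining $(m_w(y),y)$ and $(1,y)$, the coefficient $\nu_w$ is constant and $\xi$ is a polynomial in the mixing parameter.
All intermediate points are therefore attained as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By Theorem~\ref{thm:closed}, the point $(\Xi_*(L),\lambda(L))$ belongs to every $\RR_w$, which proves the inequality.
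For $w=w_L$, the copula $A_L$ is the maximizer in \eqref{eq:support} with $b=b_L$, so equality holds.

Conversely, suppose that equality holds for $w$.
Lemma~\ref{lem:region} then gives $A_L=C^{bG_w}$ for some $b>0$.
By \eqref{eq:hG},
\[
\clamp\bigl(q(v)-Q_L(t)\bigr)=\clamp\bigl(\tilde q(v)-bG_w(t)\bigr)\quad\text{a.e.},
\]
where $q$ and $\tilde q$ are the quantile functions of $Q_L(U)+Z$ and $bG_w(U)+Z$.
Since $f_L$ is positive, $Q_L$ and $q$ are continuous and map $(0,1)$ onto $(0,L)$ and $(0,L+1)$, respectively.
So for each $t_0\in(0,1)$ there is an open rectangle $I\times J$ with $t_0\in I$ on which $0<q(v)-Q_L(t)<1$.
On this rectangle, $bG_w(t)-Q_L(t)=\tilde q(v)-q(v)$ a.e.
The right-continuous function $bG_w-Q_L$ is therefore constant on $I$.
Being locally constant, it is constant on $(0,1)$.
Hence $w$ is a multiple of $w_L$, and the normalization gives $w=w_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ends}]
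(i) By the symmetry of $\RR_w$, the inequality $\nu_w^2\le c\xi$ holds on $\CC$ if and only if $b\nu_w-\xi\le cb^2/4$ holds on $\CC$ for all $b>0$.
Hence $c_0(w)=\sup_{b>0}4b^{-2}\E\phi(bD_w)$.
We have $0\le\phi(x)\le3x^2$ and $\phi(x)/x^2\to3$ as $x\to0$, so Fatou's lemma gives $c_0(w)=12\,\E D_w^2=24\Var G_w(U)$.
Since $\Cov(G_w(U),U)=\Var U=\frac1{12}$, the Cauchy--Schwarz inequality yields $\Var G_w(U)\ge\frac1{12}$.
Equality holds exactly when $G_w$ is affine, that is, when $w\equiv1$.

(ii) Similarly, $(1-\xi)^2\le c(1-|\nu_w|)$ holds on $\CC$ if and only if $1-\xi\le b(1-\nu_w)+c/(4b)$ holds on $\CC$ for all $b>0$.
By \eqref{eq:support},
\begin{equation}\label{eq:c1}
c_1(w)=\sup_{b>0}\,4b\int_0^1\!\!\int_0^1\bigl(1-b|G_w(t)-G_w(u)|\bigr)_+^3\de t\de u .
\end{equation}
The derivative $G_w'$ exists a.e.\ and is the density of the absolutely continuous part of $w$.
Substitute $t=u+s/b$ and let $b\to\infty$.
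Fatou's lemma gives
\[
c_1(w)\ge4\int_0^1\!\!\int_\R\bigl(1-|s|G_w'(u)\bigr)_+^3\de s\de u=2\int_0^1\frac{\mathrm du}{G_w'(u)} .
\]
If the last integral is finite, then the Cauchy--Schwarz inequality gives
\[
\frac{\pi^2}{64}=\Bigl(\int_0^1\sqrt{u(1-u)}\de u\Bigr)^2
\le\int_0^1\frac{\mathrm du}{G_w'(u)}\int_0^1u(1-u)G_w'(u)\de u
\le\frac16\int_0^1\frac{\mathrm du}{G_w'(u)} .
\]
Hence $c_1(w)\ge3\pi^2/16$.
Equality requires that $w$ has no singular part and that $G_w'(u)\propto(u(1-u))^{-1/2}$.

If $w$ is positive and continuous, then $G_w(U)$ has a density $f$ with $\int f^2=\int_0^1w(u)^{-1}\de u$.
The density of $G_w(U)-G_w(U')$ is at most $\int f^2$, so \eqref{eq:c1} gives $c_1(w)\le2\int f^2$.
This proves the formula for $c_1(w)$, which equals $3\pi^2/16$ for the arcsine weight.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
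\emph{Step 1: The common region.}
By Lemma~\ref{lem:region}, the intersection consists of the points with $|y|\le1$ and $\sup_wm_w(|y|)\le x\le1$.
The supremum is $0$ at $y=0$.
It is $1$ at $|y|=1$, since $m_w(1)=P(D_w>0)$ by \eqref{eq:support}.
At $|y|=\lambda(L)$ it equals $\Xi_*(L)$ by Theorem~\ref{thm:opt}.
As $\lambda$ maps onto $(0,1)$, this proves \eqref{eq:core}.

The convex function $m_w$ is continuous on $(0,1)$, and $\Xi_*(L)<1$ by \eqref{eq:Xi}.
So $(\Xi_*(L),\lambda(L))$ is a boundary point of $\RR_w$ exactly when $m_w(\lambda(L))=\Xi_*(L)$, that is, when $w=w_L$.
By \eqref{eq:trig}, the weights $w_L$ with $L\le1$ are pairwise different.
Hence no $\RR_w$ equals the intersection.

\smallskip\noindent\emph{Step 2: The optimal weight.}
Clearly $b_L\le3L$.
Since $6xk(x)\le\frac32$, Lemma~\ref{lem:noise}(i) gives $\xi(A_L)\le b_L/2$.
On the other hand, \eqref{eq:known} and $\rho(A_L)=\lambda(L)$ give $\xi(A_L)\ge\lambda(L)-\frac25$.
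Thus $b_L>1$ once $\lambda(L)>\frac9{10}$.
By continuity, there is an $L_*$ with $b_{L_*}=1$.

The function $Q_{L_*}$ is then a score of $w_{L_*}$, so $A_{L_*}$ is the maximizer in \eqref{eq:support} for this weight and $b=1$.
Hence $\Delta(w_{L_*})=\lambda(L_*)-\Xi_*(L_*)$.
For all $w$ and $L$, Lemma~\ref{lem:region} and Theorem~\ref{thm:opt} give
\[
\Delta(w)\ge\lambda(L)-m_w(\lambda(L))\ge\lambda(L)-\Xi_*(L),
\]
and the second inequality is strict unless $w=w_L$.
This proves the formula for $\Delta_*$ and shows that $w_{L_*}$ is the only minimizer.
By the same argument, any $L$ with $b_L=1$ satisfies $w_L=w_{L_*}$.
The total mass of $w_L$ is $L/b_L$, so $L=L_*$.

\smallskip\noindent\emph{Step 3: The numerical bounds.}
For $L=1$, the root of $\theta\tan\theta=1$ satisfies $\theta>0.86033$, and \eqref{eq:trig} gives
\[
\Delta_*\ge\lambda(1)-\Xi_*(1)=\frac74-\frac1{\theta^2}>0.3989 .
\]
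For the upper bound, take the weight $w(u)=\frac9{10}+\frac12(2u-1)^2$.
With $Y=2U-1$, $\alpha=\frac9{20}$ and $\gamma=\frac1{12}$, we may take $G_w(U)=\alpha Y+\gamma Y^3$.
Put $S=|Y+Y'|/2$ and $R=|Y-Y'|/2$.
Then $D_w=2R(\alpha+\gamma(3S^2+R^2))$.
The pair $(S,R)$ is uniform on the triangle $\{s,r\ge0,\ s+r\le1\}$, so $\E[S^iR^j]=2\,i!\,j!/(i+j+2)!$.
It follows that
\begin{align*}
3\,\E D_w^2&=2\alpha^2+\tfrac{12}5\alpha\gamma+\tfrac67\gamma^2<0.500953,\\
\E D_w^3&=\tfrac45\alpha^3+\tfrac{52}{35}\alpha^2\gamma+\tfrac{36}{35}\alpha\gamma^2+\tfrac{20}{77}\gamma^3>0.101336 .
\end{align*}
The variable $G_w(U)$ takes values in an interval of length $\frac{16}{15}$ and has density at most $\frac{10}9$.
Therefore
\[
\E(D_w-1)_+^3\le2\Bigl(\frac{10}9\Bigr)^2\int_0^{1/15}r^3\Bigl(\frac1{15}-r\Bigr)\de r<10^{-6}.
\]
By \eqref{eq:support} and $\E D_w=\frac13$, we conclude that
\[
\Delta_*\le\Delta(w)=3\,\E D_w^2-\E D_w^3+\E(D_w-1)_+^3<0.39962 .\qedhere
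\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:twins}}

We first identify the information that a region carries about its weight.

\begin{lemma}[Equality of regions]\label{lem:modulus}
Two weights $w,\tilde w\in\WW$ satisfy $\RR_w=\RR_{\tilde w}$ if and only if the characteristic functions of $G_w(U)$ and $G_{\tilde w}(U)$ have the same modulus.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:region}, the law of $D_w$ determines $\RR_w$.
Conversely, \eqref{eq:support} with $b=1/t$ shows that $\RR_w$ determines $\E(t-D_w)_+^3$ for $t>0$.
The third right derivative of this function is $6P(D_w\le t)$, so $\RR_w$ determines the law of $D_w$.
Knowing this law is equivalent to knowing the law of the symmetric variable $G_w(U)-G_w(U')$.
The characteristic function of the latter is $|\E e^{i\beta G_w(U)}|^2$.
\end{proof}

Blest's weight has the score $-(1-u)^2$, and $(1-U)^2$ has the density
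\[
p(x):=\frac1{2\sqrt x},\qquad 0<x\le1 .
\]
For $g\in L^1(0,1)$, we write $\hat g(s):=\int_0^1e^{-sx}g(x)\de x$, which is an entire function of $s$.

\begin{lemma}[Zeros]\label{lem:zeros}
The function $\hat p$ has infinitely many zeros.
They occur in non-real conjugate pairs and satisfy $\re\zeta=-\frac12\log(\pi|\zeta|)+o(1)$ as $|\zeta|\to\infty$.
\end{lemma}

\begin{proof}
The function $\hat p$ is positive on $\R$ and satisfies $|\hat p(s)|\le e^{|s|}$.
If it had finitely many zeros, Hadamard's factorization theorem would give $\hat p(s)=P(s)e^{cs}$ with a polynomial $P\ne0$.
Then $\hat p(i\beta)\hat p(-i\beta)=P(i\beta)P(-i\beta)$ would not tend to $0$ as $\beta\to\infty$, contrary to the Riemann--Lebesgue lemma.

Write $s=z^2$ with $|\arg z|\le\pi/2$.
Then $\hat p(s)=\int_0^1e^{-su^2}\de u=\frac{\sqrt\pi}{2z}(1-\erfc z)$.
By \cite[(7.12.1)]{dlmf},
\[
\erfc z=\frac{e^{-z^2}}{\sqrt\pi\,z}\bigl(1+O(|z|^{-2})\bigr)
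\]
uniformly in this sector.
At a zero $\zeta=z^2$ we have $\erfc z=1$, and taking moduli proves the claim.
\end{proof}

Call $\zeta=-a+i\beta$ \emph{admissible} if $a,\beta>0$ and $|\zeta|\le\frac54\beta$.
For such $\zeta$ and real-valued $g\in L^1(0,1)$, define
\[
(B_\zeta g)(x):=g(x)-\int_0^x\kappa_\zeta(x-y)g(y)\de y\quad(0<x\le1),
\qquad
\kappa_\zeta(x):=\frac{4a}\beta\im\bigl(\zeta e^{\zeta x}\bigr).
\]
The next lemma shows that $B_\zeta$ reflects a pair of zeros across the imaginary axis, and it bounds the resulting change in $p$.

\begin{lemma}[Flipping a pair of zeros]\label{lem:flip}
For admissible $\zeta=-a+i\beta$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item The operators $B_\zeta$ commute with each other, $B_\zeta g-g$ is continuous on $[0,1]$, and $\|B_\zeta g\|_\infty\le6\|g\|_\infty$.
\item If $\hat g(\zeta)=0$, then $\widehat{B_\zeta g}=r_\zeta\,\hat g$, where $r_\zeta(s):=\dfrac{(s+\zeta)(s+\bar\zeta)}{(s-\zeta)(s-\bar\zeta)}$.
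\item $\|B_\zeta p-p\|_\infty\le10a|\zeta|^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Convolutions on $[0,\infty)$ commute, $\kappa_\zeta$ is continuous, and $|\kappa_\zeta(x)|\le5ae^{-ax}$.

(ii) Extend $g$ by zero to $[0,\infty)$.
For $x\ge1$,
\[
(\kappa_\zeta*g)(x)=\frac{4a}\beta\im\bigl(\zeta e^{\zeta x}\hat g(\zeta)\bigr)=0 .
\]
Thus $\widehat{B_\zeta g}$ is the Laplace transform of $g-\kappa_\zeta*g$ on $[0,\infty)$.
For $\re s>0$, the Laplace transform of $\kappa_\zeta$ is $4as/((s-\zeta)(s-\bar\zeta))=1-r_\zeta(s)$.
This gives the identity for $\re s>0$, and analytic continuation gives it everywhere.

(iii) Let $\delta=1/|\zeta|$.
We have $|(B_\zeta p-p)(x)|\le5a\bigl|\int_0^xe^{\zeta(x-y)}p(y)\de y\bigr|$, and $|e^{\zeta(x-y)}|\le1$ for $y\le x$.
The range $y\le\delta$ contributes at most $\sqrt\delta$ to the integral.
If $x>\delta$, integration by parts and the monotonicity of $p$ give
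\[
\Bigl|\int_\delta^xe^{\zeta(x-y)}p(y)\de y\Bigr|
\le\delta\Bigl(p(x)+p(\delta)+\int_\delta^x|p'|\Bigr)=2\delta p(\delta)=\sqrt\delta .
\]
Adding the two bounds proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twins}]
\emph{Part (i).}
The inclusion gives $c_0(w)\le2$, so $w\equiv1$ by Theorem~\ref{thm:ends}(i).

\smallskip\noindent\emph{Part (ii).}
Let $w$ be non-increasing.
Then $Q(r):=\int_{1-r}^1w(u)\de u$ is finite, convex and non-decreasing on $[0,1)$, with $Q(0)=0$.
Moreover, $u\mapsto-Q(1-u)$ is a score of $w$.
The distribution function of $X:=Q(1-U)$ is concave on $[0,\infty)$.
Hence the law of $X$ consists of a possible atom at $0$ and a non-increasing density $f\not\equiv0$ on $(0,\infty)$.

The transform $\Phi(s):=\E e^{-sX}$ is holomorphic for $\re s>0$ and continuous for $\re s\ge0$.
Let $a,\beta>0$ and $g(x):=e^{-ax}f(x)$.
Since $g$ is non-increasing, and strictly decreasing where it is positive,
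\[
-\im\Phi(a+i\beta)=\sum_{j\ge0}\int_{2j\pi/\beta}^{(2j+1)\pi/\beta}\bigl(g(x)-g(x+\pi/\beta)\bigr)\sin(\beta x)\de x>0 .
\]
Together with $\Phi(\bar s)=\overline{\Phi(s)}$ and $\Phi(a)>0$, this shows that $\Phi$ omits $(-\infty,0]$ on the open right half-plane.

Fix $a>0$.
The principal logarithm $\ell(z):=\log\Phi\bigl(a\frac{1+z}{1-z}\bigr)$ is holomorphic on the unit disc and has bounded imaginary part.
By Parseval's identity, $\ell$ belongs to the Hardy space $H^2$, so $\ell(0)$ is the mean of its radial boundary values.
Taking real parts gives
\[
\log\Phi(a)=\frac1\pi\int_\R\frac{a\log|\Phi(i\beta)|}{a^2+\beta^2}\de\beta .
\]
By Lemma~\ref{lem:modulus}, the right-hand side is determined by $\RR_w$.
Hence $\RR_w$ determines the Laplace transform of $X$, its quantile function $Q$, and finally $w$.

\smallskip\noindent\emph{Part (iii), Step 1: The densities.}
Choose $\eta\in(0,1)$ with $(1+\eta)^{-2}\ge1-\varepsilon$ and $(1-\eta)^{-2}\le1+\varepsilon$.
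By Lemma~\ref{lem:zeros}, all zeros of $\hat p$ of large modulus have a negative real part of logarithmic size.
We can therefore choose admissible zeros $\zeta_n=-a_n+i\beta_n$, $n\ge1$, whose moduli increase strictly to $\infty$ and which satisfy
\[
\hat p(-\zeta_n)\ne0,\qquad 10a_n|\zeta_n|^{-1/2}\le12^{-n}\eta .
\]
For $J\subseteq\{1,2,\dots\}$ and $n\ge0$, let $p_{J,n}:=\bigl(\prod_{j\in J,\,j\le n}B_{\zeta_j}\bigr)p$.
The factor $r_{\zeta_j}$ has no pole at $\zeta_n$ for $j<n$.
Lemma~\ref{lem:flip}(ii) thus applies inductively and gives
\begin{equation}\label{eq:product}
\hat p_{J,n}=\hat p\prod_{j\in J,\,j\le n}r_{\zeta_j}.
\end{equation}
If $n\notin J$, then $p_{J,n}=p_{J,n-1}$.
If $n\in J$, then Lemma~\ref{lem:flip}(i) and (iii) give
\[
\|p_{J,n}-p_{J,n-1}\|_\infty
=\Bigl\|\Bigl(\prod_{j\in J,\,j<n}B_{\zeta_j}\Bigr)(B_{\zeta_n}p-p)\Bigr\|_\infty
\le6^{n-1}12^{-n}\eta .
\]
So $p_{J,n}$ converges uniformly to a continuous function $p_J$ on $(0,1]$.
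Since $p\ge\frac12$,
\begin{equation}\label{eq:close}
|p_J-p|\le\eta/6\le\eta p .
\end{equation}
In particular, $p_J$ is positive.
Also, $\hat p_{J,n}\to\hat p_J$ locally uniformly.
Each $r_\zeta$ equals $1$ at the origin and has modulus $1$ on the imaginary axis.
By \eqref{eq:product}, $p_J$ is therefore a probability density with $|\hat p_J|=|\hat p|$ on $i\R$.

\smallskip\noindent\emph{Step 2: The weights.}
Let $X_J$ have density $p_J$ and distribution function $P_J$.
By Step~1, $X_J-X_J'$ has the same law as $(1-U)^2-(1-U')^2$, so $\E|X_J-X_J'|=\frac13$.
Hence $u\mapsto-P_J^{-1}(1-u)$ is a score of a weight $w^J\in\WW$, and $\RR_{w^J}=\RR_{\xi,\nu}$ by Lemma~\ref{lem:modulus}.
With $x=P_J^{-1}(1-u)$, this weight is the continuous function $w^J(u)=1/p_J(x)$, and
\[
\frac{w^J(u)}{2(1-u)}=\frac1{2p_J(x)P_J(x)} .
\]
By \eqref{eq:close}, both $2\sqrt x\,p_J(x)$ and $P_J(x)/\sqrt x$ lie in $[1-\eta,1+\eta]$.
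The ratio therefore lies in $[1-\varepsilon,1+\varepsilon]$.

\smallskip\noindent\emph{Step 3: The coefficients are distinct.}
If $n\in J$, then $\hat p_J(-\zeta_n)=0$ by \eqref{eq:product}.
If $n\notin J$, then \eqref{eq:product} shows that some disc around $-\zeta_n$ contains no zero of any $\hat p_{J,m}$, $m\ge0$.
As $\hat p_J\not\equiv0$, Hurwitz's theorem gives $\hat p_J(-\zeta_n)\ne0$.
Thus $p_J$ determines $J$.
In turn, $w^J$ determines $p_J$, because $P_J^{-1}(1-u)=\int_u^1w^J$.

Finally, the coefficient $\nu_w$ determines $w$.
Indeed, let $\psi$ be continuously differentiable with compact support in $(0,1)$ and $|\psi'|\le1$.
Then $C(u,v)=uv+\psi(u)v(1-v)$ is a copula with $\nu_w(C)=2\int\psi\de w$.
The continuum many sets $J$ therefore give pairwise distinct coefficients $\nu_{w^J}$.
\end{proof}

\end{document}
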